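# A SHARP CRITERION FOR CONVERGENCE OF ITERATIVE BREGMAN FITTING WITH THREE OR MORE MARGINALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative proportional fitting adjusts a density to prescribed marginals by cyclic Kullback–Leibler projections. The same scheme can be run with the Bregman distance of any $C^2$ function $G$ on $(0,\infty)$ with $G''>0$ and $G'(0+)=-\infty$. On finite tables with a positive solution it converges for every such $G$. We ask when it converges on general spaces, for three or more marginals and every starting density at finite distance from the constraints.

If $G''$ satisfies a doubling condition, convergence holds for all $\sigma$-finite base measures if and only if $tG''(t)$ is bounded above and away from zero. If $G''$ is also regularly varying at zero, convergence holds for all finite base measures if and only if $\int_0^1\delta^{-1}R(\delta)^{-1/2}d\delta=\infty$. Here $R(\delta)$ is the ratio of the supremum to the infimum of $tG''(t)$ over $t\ge\delta$. When the relevant condition fails, there is a countable three-way table on which the marginals converge while the iterates stay away from the projection.

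*AMS subject classifications.* 62B10, 62H17, 90C25.

*Key words and phrases.* Iterative proportional fitting, Bregman projection, Kullback–Leibler distance, given marginals, backfitting.

## 1. Introduction

The iterative proportional fitting procedure (IPFP) of Deming and Stephan (1940) corrects one marginal of a distribution at a time. Each correction is a projection for the Kullback–Leibler distance, and on a finite table the iterates converge to the projection on all constraints together [Ireland and Kullback (1968), Csiszár (1975)].

Rüschendorf (1995) proved convergence for bivariate densities under boundedness conditions. Later results cover log-densities with an exponential moment [Nutz and Wiesel (2023)] or a first moment [arXiv:2612.50181], and several marginals with a bounded log-density [Di Marino and Gerolin (2020a), Carlier (2022)]. Eckstein and Lakhal (2025) obtain rates for more general linear constraints under further assumptions.

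The scheme itself does not depend on the logarithm. Bregman (1967) formulated it for a large class of distances, and its finite-dimensional theory is well developed [Bauschke and Borwein (1997)]. Projections of this type occur in generalized raking [Deville, Särndal and Sautory (1993)] and in regularized optimal transport [Dessein, Papadakis and Rouas (2018), Di Marino and Gerolin (2020b)]. In dual form the scheme is backfitting, with exact updates, in a generalized additive model [cf. Hastie and Tibshirani (1990)]. Finite tables thus suggest that the choice of distance has no bearing on convergence, and the Kullback–Leibler distance has been singled out on other grounds, such as the axioms of Csiszár (1991).

We show that on general spaces convergence forces the distance to be close to that of Kullback and Leibler, and we determine how close. Consider three or more marginals and a generator $G$ with $G'(0+)=-\infty$ whose second derivative satisfies a doubling condition. For $\sigma$-finite base measures, the procedure converges for all data at finite distance exactly when $G''(t)$ is comparable to $1/t$. For finite base measures there is a little more room near $t=0$. If $G''$ is regularly varying there, an integral test gives the exact boundary. For instance, $G''(t)=t^{-1}\ln^{b}(e+1/t)$ with $b\ge0$ passes the test precisely when $b\le2$. The Itakura–Saito and Bose–Einstein distances fail it.

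The reason can be seen on a table. The mass of a slice responds to a correction at a rate equal to the sum of its cell masses, each divided by $pG''(p)$, where $p$ is the density in the cell. For the IPFP this rate is the mass of the slice, which the procedure holds fixed. For other distances the rate can be increased by moving mass within the slice, and later corrections of that slice then become very small. We use this effect to carry an error through infinitely many cells with summable losses.

Transport to infinity with summable losses also underlies the Hilbert space examples of Hundal (2004) and Kopecká and Müller (2014), which use a convex cone and a noncyclic order, respectively. Here the constraints are one-dimensional marginals and the order is cyclic.

The convergence proof combines the weak compactness argument of Rüschendorf (1995) with a truncation of the iterates. It also uses a selection lemma for square summable sequences that goes back to Boyle and Dykstra (1986) and Jones (1987), in the weighted form of Temlyakov (2000). Our integral test has the same form as the criterion for weak greedy algorithms in that paper and in Livshits and Temlyakov (2001).

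## 2. The iterative fitting procedure

Throughout, $G\in C^2(0,\infty)$ satisfies $G''>0$ and $G'(0+)=-\infty$. Put $g=G'$, normalized by $g(1)=0$, and let $F=g^{-1}$. For $s\ge0$ and $t>0$ define
$$\beta(s,t)=G(s)-G(t)-g(t)(s-t)=\int_t^s(s-r)g'(r)\,dr,$$
where $G(0)=G(0+)$ may be infinite. We shall use the identity
$$\beta(s,t)=\beta(s,t')+\beta(t',t)+(g(t')-g(t))(s-t').\tag{2.1}$$

Let $(E,\mathscr A,\lambda)$ be a $\sigma$-finite measure space. We call $\lambda$ the base measure and write $\|\cdot\|$ for the norm of $L^1(\lambda)$. The Bregman distance is
$$B(p|q)=\int\beta(p,q)\,d\lambda.$$
For $g=\ln$ the kernel is $\kappa(s,t)=s\ln(s/t)-s+t$, and $B$ is the Kullback–Leibler distance.

Let $\mathscr A_1,\dots,\mathscr A_k$ be sub-$\sigma$-algebras. Let $\nu_i$ be a probability measure on $\mathscr A_i$ having the same null sets there as $\lambda$. Write $M(\nu_i)$ for the set of densities $p\ge0$ such that $p\lambda=\nu_i$ on $\mathscr A_i$, and put $M=\bigcap_iM(\nu_i)$. This includes overlapping marginals on a product space. Fix an integrable $p_0>0$ and assume:

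(A0) $\inf\{B(p|p_0);\ p\in M\}<\infty$.

A minimizer $p^*$ is called the projection of $p_0$ on $M$. By strict convexity there is at most one.

At step $m$ take $i\equiv m\pmod k$ and set
$$p_m=F(g(p_{m-1})+d_m),\tag{2.2}$$
where the real $\mathscr A_i$-measurable correction $d_m$ is chosen so that $p_m\in M(\nu_i)$. Steps $k(n-1)+1,\dots,kn$ form *sweep* $n$. For $g=\ln$ this is the IPFP.

**Proposition 2.1.** *If the corrections exist, then*
$$B(q|p_{m-1})=B(q|p_m)+B(p_m|p_{m-1}),\qquad q\in M(\nu_i).$$
*Thus $p_m$ is the projection of $p_{m-1}$ on $M(\nu_i)$, and*
$$B(q|p_0)=B(q|p_m)+\sum_{j=1}^mB(p_j|p_{j-1}),\qquad q\in M.\tag{2.3}$$

**Proof.** Integrate (2.1) with $(s,t,t')=(q,p_{m-1},p_m)$ over $\{|d_m|\le r\}$. The last term has integral zero, because $q$ and $p_m$ have the same marginal on $\mathscr A_i$. Let $r\to\infty$ and use monotone convergence. □

By a *table* we mean a countable set $E\subset E_1\times\dots\times E_k$ of cells of positive weight $\lambda(\omega)$, with $\mathscr A_i$ generated by the $i$th coordinate. The coordinates of a cell are its *labels*. The table is *locally finite* if each label belongs to finitely many cells. In this case the corrections exist and are unique, since the mass at a label increases continuously from $0$ to $\infty$ with the correction.

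**Proposition 2.2.** *On a locally finite table, suppose that $B(q|p_0)<\infty$ for some strictly positive $q\in M$. Then the marginals of $p_m\lambda$ converge to the $\nu_i$ in total variation.*

**Proof.** Fix a cell $\omega$. The numbers $p_m(\omega)$ are bounded above because the total mass is one for $m\ge1$. They are bounded away from zero by (2.3), since $\beta(q(\omega),t)\to\infty$ as $t\to0$. Hence (2.3) gives $p_m(\omega)-p_{m-1}(\omega)\to0$. Each label is fitted once in every sweep, so its mass converges to its target. Scheffé's lemma completes the proof. □

**Remark.** If the table in Proposition 2.2 is finite, every limit point $p$ is positive and lies in $M$, and $g(p)-g(p_0)$ is a sum of functions of single coordinates. By (2.1), $p=p^*$. Such tables therefore do not distinguish between generators.

## 3. The criterion for convergence

Put $a(t)=tG''(t)$, so that $a\equiv1$ for the IPFP. For $0\le\delta\le1$ let $a_-(\delta)$ and $a_+(\delta)$ be the infimum and supremum of $a$ over positive $t\ge\delta$, and let
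$$R(\delta)=a_+(\delta)/a_-(\delta)\in[1,\infty].$$
The two conditions that decide convergence are the following.

(B1) $R(0)<\infty$.

(B2) $\displaystyle\int_0^1\frac{d\delta}{\delta\sqrt{R(\delta)}}=\infty$.

Condition (B1) says that $\beta$ lies between two constant multiples of $\kappa$, and it implies (B2). For necessity we use a doubling condition.

(A1) There is $D<\infty$ with $G''(s)\le DG''(t)$ whenever $1/2\le s/t\le2$.

This holds, for example, if $G''$ is regularly varying at $0$ and at $\infty$.

**Theorem 3.1.** *Suppose that* (A1) *holds and* (B1) *fails. Then there is a locally finite three-way table, with data satisfying* (A0), *such that*:

(a) *the projection $p^*$ exists and is strictly positive*;

(b) *the marginals of the iterates converge to their targets in total variation*;

(c) $\inf_m\|p_m-p^*\|>0$.

*If* (B2) *fails as well, the base measure can be taken finite.*

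**Theorem 3.2.** *Let $k$ be arbitrary and assume* (A0). *Suppose that either*

(i) (B1) *holds, or*

(ii) (B2) *holds, $\lambda$ is finite and $g(t)=O(t^{-1/4})$ as $t\to0$.*

*Then the corrections and the projection $p^*$ exist, $B(p^*|p_m)\to0$ and $\|p_m-p^*\|\to0$.*

Say that the procedure *always converges* for a class of base measures if, for all data satisfying (A0) with $\lambda$ in that class, the corrections and $p^*$ exist and $\|p_m-p^*\|\to0$.

**Corollary 3.3.** *Let $k\ge3$ and assume* (A1).

(a) *The procedure always converges for $\sigma$-finite base measures if and only if* (B1) *holds.*

(b) *If $G''$ is regularly varying at zero, the procedure always converges for finite base measures if and only if* (B2) *holds.*

**Example 3.4.** Let $k\ge3$.

(a) Among the power generators $G''(t)=t^{-b}$, $b\ge1$, only the IPFP ($b=1$) always converges, even for finite base measures. The case $b=2$ is the Itakura–Saito distance.

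(b) For the Bose–Einstein generator $G''(t)=1/(t(1+t))$ we have $R\equiv\infty$. Convergence can therefore fail with a finite base measure.

(c) Let $G''(t)=t^{-1}\ln^b(e+1/t)$, $b\ge0$. The procedure always converges for $\sigma$-finite base measures exactly when $b=0$, and for finite base measures exactly when $b\le2$.

## 4. Proofs and final remarks

The table in Theorem 3.1 is an infinite chain of finite *links*. Between consecutive links we place *brakes*, which allow corrections up to a prescribed time and nearly suppress them afterwards. The error moves one link forward while the brakes are open, and their closing keeps it from being removed.

In this construction $c$ and $C$ denote positive constants depending only on $G$, and the level $l$ is always sufficiently large.

Put $\delta_l=2^{-l}$ if (B2) fails, and $\delta_l=0$ otherwise. Since $R$ is monotone, in both cases
$$\eta_l=l^{-2}+R(\delta_l)^{-1/2}\quad\text{satisfies}\quad\sum_l\eta_l<\infty.$$
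We have $1<\eta_l^{-2}<R(\delta_l)$. By continuity of $a$, there are positive numbers $\alpha_l,\gamma_l\ge\delta_l$ with
$$a(\gamma_l)\le a(1)\le a(\alpha_l)=\eta_l^{-2}a(\gamma_l).$$
Put $A_l=a(\alpha_l)$ and $K_l=2^l$. We omit the index $l$ when it is fixed. Then
$$cl^{-4}\le a(\gamma)=\eta^2A\le A\le Cl^4.\tag{4.1}$$

For $\rho\in\{\alpha,\gamma\}$, condition (A1) makes $g'$ comparable to $a(\rho)/\rho$ on $[\rho/8,2\rho]$. Together with (4.1) this gives
$$\frac{c}{a(\rho)}\le\frac{F(g(t)+\theta)-t}{\rho\,\theta}\le\frac{C}{a(\rho)},\qquad \frac\rho4\le t\le\rho,\quad 0<|\theta|\le2K^{-1/2}.\tag{4.2}$$

Let $w>0$. A *brake* of level $l$, attached to a third label $z$, consists of the five cells below. The labels $x,y_1,y_2$ occur only in this brake, and each asterisk is a label occurring in no other cell. The targets are the marginals of $p^*\lambda$.

| Cell | Labels | Weight | $p^*$ | $p_0$ |
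|---|---|---|---|---|
| $\omega_1$ | $(x,y_1,z)$ | $wA/\alpha$ | $\alpha/2$ | $(1-\xi_1)\alpha$ |
| $\omega_2$ | $(x,y_2,z)$ | $wA/\gamma$ | $\gamma/2$ | $\xi_1\gamma$ |
| $\omega_3$ | $(*,y_1,*)$ | $wAK^3$ | $1$ | $1$ |
| $\omega_4$ | $(*,y_2,*)$ | $wAK^3$ | $1$ | $1$ |
| $\omega_5$ | $(*,*,z)$ | $w$ | $1$ | $1$ |

The function $\Delta(\xi)=g(\xi\gamma)-g((1-\xi)\alpha)$ is an increasing bijection from $(0,1)$ to $\mathbb R$. We choose $\xi_1$ by
$$\Delta(\xi_1)=\Delta(1/4)-K^3.$$
We also allow the choice $\xi_1=1/2$, and then call the brake *initially closed*.

Let $\Psi_n(d)$ be the total mass of $\omega_1,\omega_2,\omega_5$, less their mass under $p^*$, that would result from applying the correction $d$ at $z$ in the third step of sweep $n$. This function is strictly increasing.

**Lemma 4.1.** *The functions $\Psi_n$ do not depend on the rest of the table. There are constants $0<c_1<1<C_1$, depending only on $G$, such that for large $l$ and each $\theta\in[K^{-2},K^{-1/2}]$*:

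(a) $\pm\Psi_n(\pm\theta)\ge c_1w\theta$ *for all $n$*;

(b) $\pm\Psi_n(\pm\theta)\ge c_1w\theta/\eta^2$ *for $n\ge C_1K^6$, and for all $n$ if the brake is initially closed*;

(c) *if the brake is not initially closed, $|\Psi_n(\pm\theta)|\le C_1w\theta$ for all $n\le c_1K^6$, with at most $C_1AK^3$ exceptions.*

**Proof.** The first step of sweep $n$ resets $\omega_3,\omega_4,\omega_5$ to density one and restores the joint mass $wA$ of $\omega_1,\omega_2$. The densities of these two cells are then $(1-\xi_n)\alpha$ and $\xi_n\gamma$ for some $\xi_n\in(0,1)$. Let $u_n$ and $u_n'$ be their images under $g$. The corrections $e_n,e_n'$ at $y_1,y_2$ solve
$$\begin{aligned}F(u_n+e_n)/\alpha-\tfrac12+K^3(F(e_n)-1)&=0,\\ F(u_n'+e_n')/\gamma-\tfrac12+K^3(F(e_n')-1)&=0.\end{aligned}\tag{4.3}$$
Corrections at $z$ and $x$ act equally on $\omega_1$ and $\omega_2$. Therefore
$$\Delta(\xi_{n+1})=\Delta(\xi_n)+e_n'-e_n,$$
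and this recursion involves nothing outside the brake. Moreover,
$$\begin{aligned}\Psi_n(d)=w(F(d)-1)&+wA\,\frac{F(u_n+e_n+d)-F(u_n)}{\alpha}\\&+wA\,\frac{F(u_n'+e_n'+d)-F(u_n')}{\gamma}.\end{aligned}\tag{4.4}$$

Suppose that $\xi_n\le1/2$. By (4.3), $e_n\le0\le e_n'$, $F(u_n+e_n)\ge\alpha/2$ and $F(u_n'+e_n')\le\gamma/2$. Hence $\xi_n\le\xi_{n+1}\le1/2$, and by induction this holds for all $n$. Equations (4.3) also give $|e_n|,|e_n'|\le CK^{-3}$.

If $\xi_n\le1/4$, then (4.2) gives $F(u_n'+e_n')\le3\gamma/8$, and so $e_n'\ge c_0K^{-3}$ for a constant $c_0>0$. By the choice of $\xi_1$, it follows that $\xi_n\le1/4$ for $n\le cK^6$ and $\xi_n\ge1/4$ for $n\ge CK^6$. In an initially closed brake $\xi_n=1/2$ for all $n$.

For $d=\pm\theta$, the numbers $e_n+d$ and $e_n'+d$ have the sign of $d$ and modulus between $\theta/2$ and $2\theta$. All three terms of (4.4) therefore have the sign of $d$. The first term gives (a). When $\xi_n\ge1/4$, the third term and (4.2) give (b).

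For (c), the first two terms have modulus at most $Cw\theta$. The third has modulus at most $wAJ_n$, where
$$J_n=\big(F(u_n'+2\theta)-F(u_n'-2\theta)\big)/\gamma.$$
Consider the sweeps with $\xi_n\le1/4$. The total decrease of $u_n$ is at most $g(\alpha)-g(\alpha/2)\le CA$. So all but $CAK^3$ of these sweeps satisfy $u_{n+1}'-u_n'\ge c_0K^{-3}/2$.

For the sweeps with this property, the intervals $[u_n'-2\theta,u_n'+2\theta]$ lie below $g(\gamma/2)$ and cover each point at most $C\theta K^3$ times. The sum of the corresponding $J_n$ is thus at most $C\theta K^3$. Consequently $J_n>\theta/A$ for at most $CAK^3$ of them, which proves (c). □

**Proof of Theorem 3.1.** *Step 1. The table.* Fix a large $L$ and put
$$\tau_L=\frac1{20},\qquad \tau_l=1+\sum_{j\ge l}\eta_j\le2\quad(l>L).$$
For $l\ge L$, link $l$ consists of 66 cells arranged in a cycle, with alternating signs $\sigma=\pm1$. Consecutive cells share alternately a first label and a second label, and each such label belongs to just those two cells. Every cell has weight $\tau_lK_l^{-5}$ and $p^*=1$.

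Of the 33 cells of sign $\pm$ in link $l$, one has third label $z_l^\pm$ and the other 32 have third label $z_{l-1}^\mp$. The labels $z_{L-1}^+$ and $z_{L-1}^-$ are identified.

To each of $z_l^+$ and $z_l^-$, $l\ge L$, attach a brake of level $l$ with
$$w_l=\frac{c_1}{20C_1}\,\eta_lK_l^{-4}.$$
The two brakes of level $L$ are initially closed, and the others are not. The two brakes of any level have the same functions $\Psi_n$.

On the links let $p_0=1$, with two exceptions. One negative cell of link $L$ has $g(p_0)=-K_L^5$, and one positive cell of link $L+1$ has $g(p_0)=-K_{L+1}^5$.

Let the $\nu_i$ be the marginals of $p^*\lambda$. By (4.1), the mass of level $l$ under $p^*\lambda$ or $p_0\lambda$ is at most $Cl^42^{-l}$. If (B2) fails, then $\alpha_l,\gamma_l\ge2^{-l}$, and the same bound holds for $\lambda$. Multiplying $\lambda$ by a constant makes the $\nu_i$ probabilities and does not change the iterates, so we omit this normalization.

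Since $\beta(s,t)\le(s-t)(g(s)-g(t))$, a brake contributes at most
$$wA\big(\Delta(1/2)-\Delta(\xi_1)\big)\le wA(K^3+CA)\le Cl^42^{-l}$$
to $B(p^*|p_0)$. The links contribute at most $\tau_L+\tau_{L+1}$. For large $L$, therefore,
$$B(p^*|p_0)\le1.1.\tag{4.5}$$

*Step 2. The projection.* Given a density $p$, define the *tension* of a cell of link $l$ by
$$T(\omega)=\tau_l\,\sigma(\omega)(1-p(\omega)).$$
The mass of the cell exceeds its mass under $p^*$ by $-\sigma TK_l^{-5}$. When a first or second label of a link is fitted, its two cells have equal tension and densities at most 2.

Let $p\in M$. The private labels and the labels $y_1,y_2$ force $p=p^*$ on all brakes. The tension is constant on each link, and the constraints at $z_l^\pm$ show that all links have the same tension $T$. Hence
$$\int(g(p^*)-g(p_0))(p-p^*)\,d\lambda=T-T=0,$$
the two terms coming from the two exceptional cells. By (2.1), $B(p|p_0)=B(p|p^*)+B(p^*|p_0)$. This proves (a), and (b) follows from Proposition 2.2.

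*Step 3. Upper bounds on the motion.* Define
$$Y_l(n)=K_l^{-5}\sum_{\omega\in\text{link }l}\sigma(\omega)g(p_{3n}(\omega)),\qquad X_l(n)=\sum_{j=L}^lY_j(n).$$
Then $X_L(0)=1$ and $X_l(0)=0$ for $l>L$. The first two steps of a sweep leave these signed sums unchanged. Let $d_l^\pm(n)$ be the corrections at $z_l^\pm$ in sweep $n$. Since $K_l^5=32K_{l-1}^5$, telescoping gives
$$v_l(n):=X_l(n)-X_l(n-1)=K_l^{-5}\big(d_l^+(n)-d_l^-(n)\big).$$

Before a third step all link densities are at most 2. A correction at $z_l^\pm$ of modulus at most $K^{-1/2}$ leaves the affected ones at most 3. The total excess mass of the link cells at that label then has modulus at most $8K^{-5}$.

Apply Lemma 4.1(a) with $\theta=9K^{-5}/(c_1w)$, and Lemma 4.1(b) with $\eta^2$ times this value. Both values lie in $[K^{-2},K^{-1/2}]$. In each case the total excess at the label changes sign between $-\theta$ and $\theta$, so the actual correction lies in this interval. Thus
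$$|v_l(n)|\le C\eta_l^{-1}K_l^{-6}\quad\text{for all }n,\tag{4.6}$$
$$|v_l(n)|\le C\eta_lK_l^{-6}\quad\text{if }n\ge C_1K_l^6\text{ or }l=L.\tag{4.7}$$
It also follows that the densities in the links $l>L$ never exceed 3.

For $0<t\le3$ we have $\beta(1,t)\ge0.95|g(t)|-C$. By (2.3) and (4.5), for large $L$,
$$\sum_{l>L}|Y_l(n)|\le\frac54\quad\text{for all }n.\tag{4.8}$$
By (4.6), $X_l(n)\to0$ as $l\to\infty$ for fixed $n$. Hence
$$X_l(n)=-\sum_{j>l}Y_j(n),\qquad |X_l(n)|\le\frac54.\tag{4.9}$$

*Step 4. The error moves forward.* Fix $l>L$. Call a sweep *quiet* if none of its steps changes a density in link $l$ or link $l+1$ by more than $\eta/2000$.

By (A1) there is $b>1$ with $ct^b\le g'(t)\le Ct^{-b}$ on $(0,3]$. Integration over the middle third of the interval between $s$ and $t$ gives $\beta(s,t)\ge c|s-t|^{b+2}$ for $s,t\in(0,3]$. By (2.3) and (4.5), at most $C\eta^{-b-2}K^5$ sweeps are not quiet. Since $\eta\ge l^{-2}$ and $K=2^l$, (4.6) yields
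$$\sum_{n\text{ not quiet}}|v_l(n)|\le\eta.\tag{4.10}$$

Neighbouring cells have equal tension after the first or the second step of a sweep. At the end of a quiet sweep their tensions differ by at most $8\eta/2000$. Any two tensions within link $l$, or within link $l+1$, then differ by at most $33\cdot8\eta/2000<\eta/6$. A positive cell of link $l+1$ has tension less than $\tau_{l+1}$, so all tensions in that link are less than $\tau_{l+1}+\eta/6$.

Suppose that sweep $n$ is quiet and $Y_l(n)<-\eta$. Then some positive cell of link $l$ satisfies
$$g(p_{3n}(\omega))<g(3)-\eta K^5/33<g(\eta/12).$$
Its tension exceeds $\tau_l-\eta/6$, so all tensions in link $l$ exceed $\tau_l-\eta/3$. Since $\tau_l-\tau_{l+1}=\eta$, the marginal equations at $z_l^\pm$ give
$$\Psi_n(d_l^+(n))\ge\tfrac12\eta K^{-5},\qquad \Psi_n(d_l^-(n))\le-\tfrac12\eta K^{-5}.\tag{4.11}$$
As $\Psi_n$ is increasing, $v_l(n)>0$.

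Apply Lemma 4.1(c) with $\theta=5/(c_1K)$, for which $C_1w\theta=\eta K^{-5}/4$. Call the nonexceptional sweeps $n\le c_1K^6$ *open*. If the sweep in (4.11) is also open, then $d_l^+(n)>\theta$ and $d_l^-(n)<-\theta$, so that
$$v_l(n)\ge\frac{10}{c_1K^6}.\tag{4.12}$$

*Step 5. Induction along the chain.* Let $I_L=[0,C_1K_{L+1}^6]$, and let $I_l=[c_1K_l^6,C_1K_{l+1}^6]$ for $l>L$. These intervals cover $[0,\infty)$. We claim that
$$X_l(n)\ge1-C\sum_{j=L}^l\eta_j,\qquad n\in I_l.\tag{4.13}$$
For $l=L$ this follows from (4.7).

Suppose that $X_{l-1}\ge h$ on $I_{l-1}$, where $h\le1$, and put
$$Z(n)=(h-\eta_l-X_l(n))^+.$$
By (4.9), $Z<3$. If $n\in I_{l-1}$ and $Z(n)>0$, then $Y_l(n)<-\eta_l$. By Step 4, $Z$ does not increase in quiet sweeps belonging to $I_{l-1}$. By (4.10), its total increase in the other sweeps is at most $\eta_l$.

The interval $[c_1K_l^6/64,c_1K_l^6]$ lies in $I_{l-1}$ and contains at least $c_1K_l^6/2$ sweeps that are both quiet and open. If $Z$ stayed positive there, (4.12) would reduce it by at least 5 in these sweeps, which is impossible. So $Z$ vanishes at some time in this interval, and afterwards $Z\le\eta_l$ on $I_{l-1}$. Thus
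$$X_l(n)\ge h-2\eta_l,\qquad c_1K_l^6\le n\le C_1K_l^6.$$
The rest of $I_l$ contains at most $64C_1K_l^6$ sweeps, during which $X_l$ loses at most $C\eta_l$ by (4.7). This proves (4.13).

*Step 6. Conclusion.* Choose $L$ so large that the right side of (4.13) is at least $7/8$ for all $l$. Given $n$, take $l$ with $n\in I_l$. By (4.8) and (4.9),
$$\frac54\ge\big(X_l(n)-X_L(n)\big)+X_l(n)\ge\frac74-X_L(n).$$
Hence $Y_L(n)=X_L(n)\ge1/2$ for all $n$. The first two steps of a sweep preserve this signed sum. So for every $m$ some cell of link $L$ has $|g(p_m)|\ge K_L^5/132$, whereas $g(p^*)=0$ on that link. This proves (c). □

We turn to Theorem 3.2. In case (i) put $\delta=\delta_0=0$. In case (ii) put $\delta_0=1$ and let $0<\delta\le1$. Then $0<a_-(\delta)\le a_+(\delta)<\infty$ in both cases, by (B1) or by (B2) and continuity of $a$. From now on constants may depend on the data, but not on $\delta$ or on the number of steps.

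**Lemma 4.2.** *Under the assumptions of Theorem 3.2*:

(a) *for $s\ge0$ and $t>0$, we have $\beta(s,t)\ge a_-(\delta)\kappa(s\vee\delta,t\vee\delta)$ and*
$$|\sqrt s-\sqrt t|\le\big(\beta(s,t)/a_-(\delta)\big)^{1/2}+\sqrt\delta;$$

(b) $\beta(s,t)\le4a_+(\delta)(\sqrt t-\sqrt s)^2+C\sqrt\delta$ *for* $0\le s\le t$, $t>0$;

(c) $s(g(t)-g(s))^2\le2a_+(\delta)\beta(s,t)+C\sqrt\delta\,(1+t)$ *for* $0<s\le t$.

**Proof.** (a) Restrict the integral defining $\beta$ to $r\ge\delta$, where $g'(r)\ge a_-(\delta)/r$. For the second inequality use $\kappa(s,t)\ge(\sqrt s-\sqrt t)^2$.

(b) We have
$$\beta(s,t)=\int_s^t(1-s/r)a(r)\,dr\le a_+(\delta)\frac{(t-s)^2}{t}+\int_0^\delta a(r)\,dr.$$
In case (ii) the last integral equals $\int_0^\delta(g(\delta)-g(r))\,dr\le C\delta^{3/4}$.

(c) If $r\ge s\ge\delta$, then
$$s(g(r)-g(s))\le a_+(\delta)\,s\ln(r/s)\le a_+(\delta)(r-s).$$
Multiply by $2g'(r)$ and integrate from $s$ to $t$. If $s<\delta$, we are in case (ii), and the claim follows from $g(t)-g(s)\le C(\sqrt t+s^{-1/4})$. □

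**Proof of Theorem 3.2.** *Step 1. Existence.* Let $p>0$ be integrable and put $\bar p=p\vee\delta_0$. Since $a_-(\delta_0)>0$, the function $F$ is defined on all of $\mathbb R$, and
$$F(g(p)+d)\le\bar p\,\exp(|d|/a_-(\delta_0)).$$
Under the finite measure $\bar p\lambda$, compute the conditional expectation of $F(g(p)+d)/\bar p$ given $\mathscr A_i$ from a regular conditional distribution of the real variable $p$. It is continuous and strictly increasing in $d$, with range $(0,\infty)$. Equating it to the density of $\nu_i$ with respect to $\bar p\lambda$ on $\mathscr A_i$ defines a measurable correction. So the procedure is well defined.

By Lemma 4.2(a), the functions $q/\bar p_0$ with $B(q|p_0)\le C$ are uniformly integrable for $\bar p_0\lambda$. The level sets of $B(\cdot|p_0)$ are convex, and they are closed in $L^1(\lambda)$ by Fatou's lemma. They are therefore weakly compact. Since $M$ is weakly closed, $p^*$ exists.

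Let $x_n^2$ be the sum of $B(p_m|p_{m-1})$ over the steps of sweep $n$, and put $S_n=x_1+\dots+x_n$. By (2.3), $\sum x_n^2<\infty$, and $B(p^*|p_m)$ decreases to a limit $\ell\ge0$. We must show that $\ell=0$.

*Step 2. The corrections.* Suppose that step $m$ belongs to sweep $j$ and fits $\nu_i$. Since $p_m\in M(\nu_i)$, Lemma 4.2(c) gives
$$\|d_m^-\|_{L^2(\nu_i)}\le C\big(\sqrt{a_+(\delta)}\,x_j+\delta^{1/4}\big),\tag{4.14}$$
where $d_m^-$ is the negative part of $d_m$. For $s\ge t$ we have
$$s(g(s)-g(t))=\beta(s,t)+\int_t^sa(r)\,dr\le\beta(s,t)+\beta(0,s).$$
With Lemma 4.2(b), this shows that the positive part of $d_m$ is $\nu_i$-integrable. Thus $d_m\in L^1(\nu_i)$.

*Step 3. Truncation.* Write $H(p,q)=\|\sqrt p-\sqrt q\|_{L^2(\lambda)}$ for the Hellinger distance, and $H_i$ for the Hellinger distance between marginals on $\mathscr A_i$. Recall that $H_i\le H$. Fix $n$ and put
$$p=p_{kn},\qquad h=x_n/\sqrt{a_-(\delta)}+\sqrt\delta.$$
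Each marginal is fitted during sweep $n$, so Lemma 4.2(a) gives $H_i(p,\nu_i)\le Ch$ for all $i$.

Let $r_i$ be the density of $\nu_i$ with respect to $p\lambda$ on $\mathscr A_i$, and set
$$q_n=p\min(1,r_1,\dots,r_k).$$
On $\mathscr A_i$ the measure $q_n\lambda$ has a density $\psi_i\le1$ with respect to $\nu_i$. Also
$$H(p,q_n)^2\le\sum_i\int(1-\sqrt{r_i})^2p\,d\lambda=\sum_iH_i(p,\nu_i)^2\le Ch^2.$$
Consequently,
$$\|1-\psi_i\|_{L^2(\nu_i)}\le2H_i(q_n,\nu_i)\le C\min(1,h).\tag{4.15}$$
By Lemma 4.2(b),
$$B(q_n|p)\le C\big(R(\delta)x_n^2+a_+(\delta)\delta+\sqrt\delta\big).\tag{4.16}$$

If step $m$ fits $\nu_i$, then $d_m(q_n-p^*)$ is integrable. Because $\psi_i\le1$,
$$\int d_m(q_n-p^*)\,d\lambda=\int d_m(\psi_i-1)\,d\nu_i\le\|d_m^-\|_{L^2(\nu_i)}\|1-\psi_i\|_{L^2(\nu_i)}.$$
Two applications of (2.1) give
$$B(q_n|p_0)+B(p^*|p)=B(p^*|p_0)+B(q_n|p)+\sum_{m=1}^{kn}\int d_m(q_n-p^*)\,d\lambda.$$
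Using (4.14)–(4.16) and $x_n\le S_n$, we obtain
$$B(q_n|p_0)+\ell\le B(p^*|p_0)+C\varepsilon_n,\tag{4.17}$$
where
$$\varepsilon_n=\sqrt{R(\delta)}\,x_nS_n+R(\delta)x_n^2+\sqrt{a_+(\delta)\delta}\,S_n+a_+(\delta)\delta+n\delta^{1/4}.$$

*Step 4. Choice of a subsequence.* In case (ii) take $\delta=n^{-5}$. In both cases write $R_n=R(\delta)$. By (B1) or (B2),
$$\sum_n\frac1{n\sqrt{R_n}}=\infty.$$
The series still diverges when restricted to the $n$ with $R_n\le n$, since the other terms are at most $n^{-3/2}$. On the other hand, Hardy's inequality and the Cauchy–Schwarz inequality give
$$\sum_n\frac{x_nS_n}{n}\le2\sum_nx_n^2<\infty.$$
There is therefore a subsequence along which $R_n\le n$ and $\sqrt{R_n}\,x_nS_n\to0$.

Unless all $x_n$ vanish, $S_n$ is eventually bounded away from zero. So $R_nx_n^2\to0$ along the subsequence. There we also have $a_+(\delta)\le a(1)n$, $1/a_-(\delta)\le R_n/a(1)$ and $S_n\le C\sqrt n$. Hence $\varepsilon_n\to0$ and $h\to0$.

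By (4.17) and weak compactness, a further subsequence of $(q_n)$ converges weakly to some $q$. By (4.15), $q\in M$. Weak lower semicontinuity now yields
$$B(p^*|p_0)+\ell\le B(q|p_0)+\ell\le B(p^*|p_0),$$
so $\ell=0$.

Finally, Lemma 4.2(a) gives $\limsup_mH(p_m,p^*)\le C\sqrt\delta$ for every admissible $\delta$. Thus $\|p_m-p^*\|\le2H(p_m,p^*)\to0$. □

**Proof of Corollary 3.3.** For $k=3$, necessity is Theorem 3.1. For $k>3$, repeat the third coordinate, so that the added steps do nothing. Sufficiency in (a) is Theorem 3.2(i).

In (b), $a$ is regularly varying at zero. If its index were nonzero, $R(\delta)$ would grow at least like a positive power of $1/\delta$, contrary to (B2). Thus $a$ is slowly varying, and
$$|g(t)|=\int_t^1\frac{a(r)}{r}\,dr=O(t^{-1/4}).$$
Theorem 3.2(ii) applies. □

**Remarks.**

(a) When (A1) holds and (B2) fails, the counterexample can be realized with Lebesgue densities on a bounded Borel set in $\mathbb R^3$. Each level has a bounded number of labels, and its weights are at most $C2^{-l/2}$. Give each label first appearing at level $l$ its own interval of length $2^{-l/6}$, and pack these into a bounded interval. Each cell then corresponds to a box.

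Within the box choose a set whose volume is a fixed small multiple of the cell weight and whose marginals are uniform. In rescaled coordinates, sets of the form $\{(x_1+x_2+x_3)\bmod1\le r\}$ serve this purpose. On the union of these sets the iterates reproduce those of the table, and by Jensen's inequality so does the projection. A dilation normalizes the total mass.

(b) Theorem 3.1(b) shows that a stopping rule based on the marginal errors cannot detect the failure. The marginals are eventually matched to any prescribed accuracy, while the distance from the projection stays bounded below.

(c) The necessity statements concern three or more marginals and allow an arbitrary starting density. The construction uses both features. We make no claim of necessity for two marginals or for a constant starting density. Generators with a bounded domain or with $G'(0+)>-\infty$ are also outside the scope of the theorems.
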